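\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Weak order of the skewed Euler--Maruyama scheme\\ by Gaussian replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yokoi and Sato showed that the Euler--Maruyama scheme has weak order $1/2$ when its noise matches only two moments of a Gaussian vector.
The standard proof differentiates the diffusion three times in its initial value and expands its increments by It\^o's formula.
We give a short proof that needs neither step.
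We replace the noise by Gaussian noise one step at a time and then compare the Gaussian scheme with the diffusion in mean square.
One elementary moment recursion serves both parts, and we quote from stochastic analysis only the existence of the solution and the It\^o isometry.
A truncation of the same argument gives the optimal moment exponent for the noise.
\end{abstract}

\section{Introduction}
Approximating a stochastic gradient method by a diffusion calls for error bounds that tolerate asymmetric, non-Gaussian noise.
\citet[Theorem~1]{YS} base their interpretation of stochastic gradient descent (SGD) on such a bound: the Euler--Maruyama (EM) scheme with centered noise of unit variance, which they call the skewed EM scheme, has weak order $1/2$.
They check the hypotheses of the general convergence theorem of \citet{Mil86} in eight lemmas.
That theorem in turn rests on the smooth dependence of a stochastic differential equation (SDE) on its initial value.
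In this paper, we prove the bound directly.

The simplification comes from the value of the exponent.
The usual machinery is built to show that a weak error is smaller than the pathwise error.
At order $1/2$ this is unnecessary, because the Gaussian EM scheme is already within $O(\sqrt\epsilon)$ of the diffusion in $L^2$.
It therefore suffices to compare two recursions that differ only in their noise, and the replacement method of \citet{Lin} does so.
The Taylor terms of degree at most two cancel exactly, and the function being expanded is a finite composition of smooth maps.
Table~\ref{tab:comp} compares the two routes.
The individual tools are classical, and Section~\ref{sec:related} gives their sources.

\begin{table}[t]
\caption{Ingredients of the Two Proofs}\label{tab:comp}
\begin{center}
\begin{tabular}{lll}
\toprule
 & \textbf{This paper} & \textbf{Via Milstein's theorem}\\
\midrule
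Object differentiated & finitely many EM steps & solution of the SDE\\
Source of differentiability & chain rule & theory of variational SDEs\\
Terms of degree $\le 2$ & identical & compared by It\^o--Taylor expansion\\
Link to the SDE & It\^o isometry & It\^o's formula and the semigroup\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The paper makes two contributions:
\begin{itemize}
\item Section~\ref{sec:order}: we give a self-contained proof of weak order $1/2$, in every dimension, for unbounded and possibly degenerate coefficients and for test functions of polynomial growth.
\item Section~\ref{sec:moment}: as a complement that the first proof does not use, we determine how many finite moments the noise needs.
\end{itemize}

\section{Weak order of the skewed EM scheme}\label{sec:order}
This section recalls the scheme and its usual analysis, and then presents the replacement argument.

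Let $X_t\in\R^D$ solve
\begin{equation}\label{equ:sde}
dX_t=a(X_t)\,dt+B(X_t)\,dW_t,\qquad t_0\le t\le t_0+T,
\end{equation}
from a given point $X_{t_0}=y_0$, where $W$ is a standard Wiener process in $\R^M$.
For an integer $K\ge1$ put $\epsilon=T/K$ and $t_n=t_0+n\epsilon$.
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\jb{x}=1+|x|$.
The letter $C$ denotes a finite constant, also when it appears as an exponent.
It may change at each occurrence, but it never depends on $K$, on a time index, or on a variable point of $\R^D$.

The conditions on $a$, $B$ and the test function $f:\R^D\to\R$ are those of \citet{YS}, with their unspecified smoothness taken to be only $C^3$.

\begin{assumption}\label{asm:lip}
The maps $a:\R^D\to\R^D$ and $B:\R^D\to\R^{D\times M}$ are globally Lipschitz.
\end{assumption}

\begin{assumption}\label{asm:growth}
The maps $a,B,f$ are of class $C^3$.
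For some $\kappa\ge0$, they and their partial derivatives of order at most three are bounded by $C\jb{x}^\kappa$.
\end{assumption}

\subsection{Review: skewed EM scheme}
The scheme is
\begin{equation}\label{equ:skew}
y_{n+1}=y_n+\epsilon a(y_n)+\sqrt\epsilon\,B(y_n)\xi_n .
\end{equation}
\citet{YS} require each component of the noise to have mean $0$ and second moment $1$.
Their proof also takes the noise to be drawn afresh at each step, with independent components (their Lemma~6) and finite moments of all orders (their Lemma~9).
Some conditions of this kind are necessary, as Sections~\ref{sec:ex1} and~\ref{sec:ex2} show.
We make them explicit in a weaker form.
Let $(\F_n)$ be a filtration for which $\xi_n$ is $\F_{n+1}$-measurable, and write $\E_n=\E[\,\cdot\mid\F_n]$.

\begin{assumption}\label{asm:noise}\leavevmode
\begin{enumerate}
\item $\E_n\xi_n=0$ and $\E_n[\xi_n\xi_n^\top]=I_M$.
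\item For each $p\ge2$ there is a constant $C$ with $\E_n|\xi_n|^p\le C$.
\end{enumerate}
\end{assumption}

The noise of \citet{YS} satisfies this assumption.
No value is prescribed for any moment beyond the second, and the law of $\xi_n$ may depend on the past.

\subsection{Review: proof by one-step approximation}
The standard proof \citep{Mil86,KP} telescopes the function $U(t,x)=\E[f(X_{t_k})\mid X_t=x]$ along the scheme.
Besides moment bounds for the scheme, it needs two facts about the diffusion.
First, $U$ must have three spatial derivatives of polynomial growth.
For this one proves that the solution of \eqref{equ:sde} is three times differentiable in its initial value, and then estimates the SDEs satisfied by the derivatives.
Second, the moments of $X_{t_{n+1}}-X_{t_n}$ must be expanded in $\epsilon$ and matched with those of $y_{n+1}-y_n$.
Short presentations of this proof quote these facts.
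We use neither of them.

\subsection{Proposal: proof by Gaussian replacement}
\begin{theorem}[{\citealp[Theorem~1]{YS}}]\label{thm:main}
Under Assumptions~\ref{asm:lip}, \ref{asm:growth} and~\ref{asm:noise}, there is a constant $C$ such that
\begin{equation}\label{equ:main}
\bigl|\E f(X_{t_k})-\E f(y_k)\bigr|\le C\sqrt\epsilon
\end{equation}
for every $K\ge1$ and every $0\le k\le K$.
\end{theorem}
\begin{proof}
The complete proof is in Appendix~\ref{app:main}.
\end{proof}

The proof passes through the Gaussian scheme started at an arbitrary point $x$,
\begin{equation}\label{equ:gauss}
Y_0(x)=x,\qquad Y_{n+1}=Y_n+\epsilon a(Y_n)+\sqrt\epsilon\,B(Y_n)\zeta_n,\qquad
\zeta_n=\frac{W_{t_{n+1}}-W_{t_n}}{\sqrt\epsilon}.
\end{equation}
Put $u_n(x)=\E f(Y_n(x))$.
Then $\E u_{k-j}(y_j)$ is the mean of $f$ after $j$ skewed steps followed by $k-j$ Gaussian steps, and
\begin{equation}\label{equ:split}
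\E f(y_k)-\E f(X_{t_k})
=\sum_{j=0}^{k-1}\E\bigl[u_{k-j-1}(y_{j+1})-u_{k-j}(y_j)\bigr]
+\E\bigl[f(Y_k(y_0))-f(X_{t_k})\bigr].
\end{equation}
Each summand exchanges one noise vector for another with the same mean and covariance, which costs $O(\epsilon^{3/2})$.
The last term is $O(\sqrt\epsilon)$ by a mean-square comparison.

\subsection{Example}\label{sec:ex1}
Take $D=M=1$, $a=0$, $B=1$, $y_0=0$, and independent copies $\xi_n$ of a variable $\xi$.
For $f(x)=x^3$ the error at the final time is exactly
\[
K\epsilon^{3/2}\,|\E\xi^3|=T\,|\E\xi^3|\sqrt\epsilon .
\]
Hence the order in Theorem~\ref{thm:main} cannot be improved.

Conditions on the individual components alone would not give convergence.
Let $f(x)=x^2$.
If every $\xi_n$ above equals the same random sign, then $\E f(y_K)=T^2/\epsilon$.
If instead $M=2$, $B=(1\ \ 1)$ and $\xi_n=(\sigma_n,\sigma_n)^\top$ with independent random signs $\sigma_n$, then $\E f(y_K)=4T$, whereas $\E f(X_{t_K})=2T$.

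\subsection{Related work}\label{sec:related}
The replacement method is due to \citet{Lin}.
\citet{Cha} formulates it for smooth functions of dependent variables through conditional moments, as in Assumption~\ref{asm:noise}.
The mean-square order $1/2$ of the Gaussian scheme is classical \citep[Theorem~10.2.2]{KP}, and so is the moment computation in Lemma~\ref{lem:moment}.
We include proofs of both.
\citet{YS} already use the equality of the first two moments of one skewed step and one Gaussian step, as a means of checking Milstein's hypotheses.

Milstein's argument has been adapted to SGD by \citet{LTE} and to superlinear coefficients by \citet{WZZ}.
\citet{AB} and \citet{CSX} describe the telescoping of a scheme against a diffusion as a form of Lindeberg's method.
These analyses use the regularity of the diffusion semigroup.

The closest works are those that estimate derivatives at the discrete level, and that idea is theirs.
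\citet{FLL} bound the derivatives of the semigroup of SGD, for increments of size $O(\epsilon)$ and data with bounded derivatives, and then expand the diffusion semigroup in its generator.
\citet{BR} and \citet{Rey} prove invariance principles for general recursions with non-Gaussian noise.
The latter compares discrete processes by a Lindeberg decomposition and obtains order $1/2$.
Their aim is convergence in total variation, for which they develop a Malliavin-type calculus under nondegeneracy conditions.
Our contribution is the reduction of Theorem~\ref{thm:main}, through \eqref{equ:split}, to a single moment recursion, with no weak expansion of the diffusion.

\section{Moment requirement of the noise}\label{sec:moment}
This section weakens the second part of Assumption~\ref{asm:noise} to a single moment and shows that its exponent is optimal.

\subsection{Proposal: truncation of large increments}
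\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{asm:lip} and~\ref{asm:growth} and the first part of Assumption~\ref{asm:noise} hold.
Let $p\ge3$ satisfy $|f(x)|\le C\jb{x}^p$, for instance $p=\max\{3,\kappa\}$.
If $\E_n|\xi_n|^p\le C$ for this one exponent, then \eqref{equ:main} holds.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:sharp}.
\end{proof}

The only addition is the truncation familiar from the central limit theorem.
Given three moments, the probability that $|\sqrt\epsilon\,\xi_n|>1$ for some $n<K$ is $O(\sqrt\epsilon)$, which is within the permitted error.

\subsection{Example}\label{sec:ex2}
No exponent $p<\max\{3,\kappa\}$ suffices for all test functions allowed by Assumption~\ref{asm:growth}.
Take $D=M=T=1$, $a=0$, $B=1$, $y_0=0$, and independent copies of a symmetric variable $\xi$ of variance one.

If $3\le p<\kappa$, choose $\xi$ with a finite $p$-th moment and an infinite $\kappa$-th moment.
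Then $f(x)=(1+x^2)^{\kappa/2}$ gives $\E f(y_1)=\infty$.

If $p<3$, choose $\max\{p,2\}<\alpha<3$ and $\xi$ with $P(|\xi|>t)\asymp t^{-\alpha}$ as $t\to\infty$, and let $f=\cos$.
The function $\cos t-1+t^2/2$ is nonnegative and exceeds $1$ for $|t|>3$.
Thus, for some $c>0$ and all small $\epsilon$,
\[
\E f(y_K)=\bigl(\E\cos(\sqrt\epsilon\,\xi)\bigr)^{1/\epsilon}
\ge\bigl(1-\epsilon/2+c\epsilon^{\alpha/2}\bigr)^{1/\epsilon}
=\exp\bigl(-1/2+c\epsilon^{\alpha/2-1}+O(\epsilon)\bigr).
\]
Since $\E f(X_{t_K})=e^{-1/2}$ and $\alpha/2-1<1/2$, the bound \eqref{equ:main} fails.

\section{Conclusion}
We derived the weak order of the skewed EM scheme from Taylor's formula, one moment recursion and the It\^o isometry.
The proof allows noise that depends on the past, and a truncation yields the optimal moment exponent.
The shortcut is specific to order $1/2$, since the mean-square comparison is too coarse to give order one for noise with vanishing third moments.

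\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Assumption~\ref{asm:lip}, the first derivatives $a',B'$ are bounded and $|a(x)|+|B(x)|\le C\jb{x}$.
We quote two basic facts \citep[Chapters~3 and~5]{Oks}.
Under Assumption~\ref{asm:lip}, equation \eqref{equ:sde} has a unique continuous adapted solution, and $\sup_t\E|X_t|^2<\infty$ on $[t_0,t_0+T]$.
For an adapted square-integrable process $G$, conditionally on the past at time $s$, the integral $\int_s^tG\,dW$ has mean zero, and its squared norm has the same mean as $\int_s^t|G|^2$ (the It\^o isometry).

The first lemma holds for any filtration.
When we apply it to $X$ or $Y$, the filtration is that of $W$ at the times $t_n$.

\begin{lemma}[Moment recursion]\label{lem:moment}
Let $p\ge2$, and let $z_n\in\R^D$ and $r_n\ge0$ be adapted.
Put $d_n=z_{n+1}-z_n$ and $s_n=|z_n|+r_n$, and suppose that for $n<K$
\begin{equation}\label{equ:hyp}
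|\E_nd_n|\le C\epsilon s_n,\qquad \E_n|d_n|^q\le C\epsilon s_n^q\quad(q=2,p).
\end{equation}
Then $\E|z_n|^p\le C\bigl(\E|z_0|^p+\max_{j<K}\E r_j^p\bigr)$ for all $n\le K$.
\end{lemma}
\begin{proof}
The Hessian of $|z|^p$ is bounded by $C|z|^{p-2}$, so Taylor's formula gives
\[
|z+d|^p\le|z|^p+p|z|^{p-2}z\cdot d+C\bigl(|z|^{p-2}|d|^2+|d|^p\bigr).
\]
By \eqref{equ:hyp},
\[
\E_n|z_{n+1}|^p\le|z_n|^p+C\epsilon s_n^p\le(1+C\epsilon)|z_n|^p+C\epsilon r_n^p .
\]
Take expectations and iterate, using $K\epsilon=T$ and $(1+C\epsilon)^K\le e^{CT}$.
\end{proof}

Since $\epsilon\le T$, condition \eqref{equ:hyp} holds for every increment of the form
\begin{equation}\label{equ:form}
d_n=\epsilon\alpha_n+\sqrt\epsilon\,\beta_n\eta_n,\qquad |\alpha_n|+|\beta_n|\le Cs_n,
\end{equation}
where $\alpha_n,\beta_n$ are $\F_n$-measurable, $\E_n\eta_n=0$ and $\E_n|\eta_n|^p\le C$.
Both schemes have this form with $r_n=1$.
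Hence, for every $p\ge2$,
\begin{equation}\label{equ:mom}
\E\jb{y_n}^p\le C,\qquad \E\jb{Y_n(x)}^p\le C\jb{x}^p .
\end{equation}

We next apply the recursion to the derivatives of the Gaussian scheme.

\begin{lemma}[Quadratic approximation]\label{lem:taylor}
For $n\le K$ and $x\in\R^D$ there is a polynomial $P_{n,x}$ of degree at most two, with coefficients measurable in $x$ and bounded by $C\jb{x}^C$, such that
\begin{equation}\label{equ:taylor}
|u_n(x+h)-P_{n,x}(h)|\le C|h|^3\bigl(\jb{x}+|h|\bigr)^C\qquad(h\in\R^D).
\end{equation}
\end{lemma}
\begin{proof}
Call a family $Z_n(x)$ \emph{moderate} if for each $p\ge2$ it satisfies a bound $\E|Z_n(x)|^p\le C\jb{x}^C$.
Sums and products of moderate families are moderate, by the triangle and Cauchy--Schwarz inequalities.
By \eqref{equ:mom} and Assumption~\ref{asm:growth}, the derivatives of $a,B,f$ of orders $0$ to $3$, evaluated at $Y_n(x)$, are moderate.

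For every outcome, $x\mapsto Y_n(x)$ is a composition of $n$ maps of class $C^3$.
We show by induction on $i=1,2,3$ that each partial derivative $z_n=\partial Y_n$ of order $i$ is moderate.
For $g\in\{a,B,f\}$ the chain rule gives
\begin{equation}\label{equ:chain}
\partial[g(Y_n)]=g'(Y_n)z_n+S_n^g ,
\end{equation}
where $S_n^g$ is a fixed polynomial in the derivatives of $g$ at $Y_n$ and the derivatives of $Y_n$ of order less than $i$.
(In one dimension it is $0$, $g''\,(Y_n')^2$ and $3g''\,Y_n'Y_n''+g'''\,(Y_n')^3$ for $i=1,2,3$.)
So $S_n^g$ is moderate by the induction hypothesis.
Differentiating \eqref{equ:gauss} gives $|z_0|\le1$ and
\[
z_{n+1}-z_n=\epsilon\bigl(a'(Y_n)z_n+S_n^a\bigr)+\sqrt\epsilon\,\bigl(B'(Y_n)z_n+S_n^B\bigr)\zeta_n .
\]
As $a'$ and $B'$ are bounded, this has the form \eqref{equ:form} with $r_n=|S_n^a|+|S_n^B|$.
By Lemma~\ref{lem:moment}, $z_n$ is moderate, which completes the induction.

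By \eqref{equ:chain} with $g=f$, the function $F_n=f\circ Y_n$ and its derivatives up to order three are moderate.
Let $P_{n,x}$ be the expectation of the second-order Taylor polynomial of $F_n$ at $x$.
Taking the expectation of the remainder
$\frac12\int_0^1(1-\theta)^2F_n'''(x+\theta h)[h,h,h]\,d\theta$
gives \eqref{equ:taylor}.
\end{proof}

The same recursion controls the last term of \eqref{equ:split}.

\begin{lemma}[Gaussian scheme]\label{lem:strong}
For $k\le K$ we have $\E|f(X_{t_k})-f(Y_k(y_0))|\le C\sqrt\epsilon$.
\end{lemma}
\begin{proof}
Write $Y_n=Y_n(y_0)$ and set
\[
z_n=X_{t_n}-Y_n,\qquad r_n^2=\frac1\epsilon\,\E_n\int_{t_n}^{t_{n+1}}|X_t-X_{t_n}|^2\,dt .
\]
Then $z_0=0$, and $\E r_n^2\le C\epsilon$ by \eqref{equ:sde}, linear growth and the isometry.
In
\[
d_n=\int_{t_n}^{t_{n+1}}\bigl(a(X_t)-a(Y_n)\bigr)dt+\int_{t_n}^{t_{n+1}}\bigl(B(X_t)-B(Y_n)\bigr)dW_t ,
\]
both integrands are bounded by $C(|z_n|+|X_t-X_{t_n}|)$.
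The Cauchy--Schwarz inequality and the isometry therefore give \eqref{equ:hyp} with $p=2$, and Lemma~\ref{lem:moment} yields $\E|z_k|^2\le C\epsilon$.

Applied on the grids with $NK$ steps, $N\to\infty$, this bound shows that $X_{t_k}$ is an $L^2$ limit of variables obeying \eqref{equ:mom}.
By Fatou's lemma, $\E\jb{X_{t_k}}^p\le C$ for each $p\ge2$.
The claim now follows from
$|f(X_{t_k})-f(Y_k)|\le C(\jb{X_{t_k}}+\jb{Y_k})^\kappa|z_k|$
and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j<k$ and put $n=k-j-1$.
Let $\zeta$ be a standard Gaussian vector in $\R^M$, independent of $\F_j$, and set
\begin{equation}\label{equ:vh}
v=y_j+\epsilon a(y_j),\qquad h=\sqrt\epsilon\,B(y_j)\xi_j,\qquad \tilde h=\sqrt\epsilon\,B(y_j)\zeta .
\end{equation}
Then $y_{j+1}=v+h$.
Conditioning on the first step of \eqref{equ:gauss} gives $u_{n+1}(y_j)=\E_ju_n(v+\tilde h)$.
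Given $\F_j$, the point $v$ is fixed, and $h$ and $\tilde h$ have the same mean and covariance.
Hence
\begin{equation}\label{equ:cancel}
\E_jP_{n,v}(h)=\E_jP_{n,v}(\tilde h).
\end{equation}
Only the remainders in \eqref{equ:taylor} are left.
By linear growth, Assumption~\ref{asm:noise} and \eqref{equ:mom},
\[
\bigl|\E[u_n(y_{j+1})-u_{n+1}(y_j)]\bigr|
\le C\epsilon^{3/2}\,\E\Bigl[\jb{y_j}^C\bigl(\jb{\xi_j}^C+\jb{\zeta}^C\bigr)\Bigr]\le C\epsilon^{3/2}.
\]
The sum in \eqref{equ:split} has at most $T/\epsilon$ such terms, and Lemma~\ref{lem:strong} bounds the remaining term.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Lemmas~\ref{lem:taylor} and~\ref{lem:strong} do not involve $\xi_n$, and $\E\jb{y_n}^p\le C$ still holds for the given $p$.
Put
\[
\rho_j=\sqrt\epsilon\,\xi_j,\qquad \chi_j=\mathbf 1\{|\rho_j|\le1\},\qquad A_j=\chi_0\cdots\chi_{j-1},\qquad A_0=1 .
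\]
On $\{A_j=1\}$, the point $y_j$ agrees with the scheme driven by $\chi_i\rho_i$ in place of $\rho_i$.
For every $q\ge2$, both $|\E_i[\chi_i\rho_i]|=|\E_i[(1-\chi_i)\rho_i]|$ and $\E_i|\chi_i\rho_i|^q$ are at most $\E_i|\rho_i|^2=M\epsilon$.
That scheme therefore satisfies \eqref{equ:hyp} with $r_n=1$ for every exponent, and
\begin{equation}\label{equ:good}
\E\bigl[A_j\jb{y_j}^q\bigr]\le C\qquad\text{for each }q\ge2 .
\end{equation}

We first treat the paths without a large increment.
With $n=k-j-1$ and the notation \eqref{equ:vh},
\[
|\chi_ju_n(v+h)-P_{n,v}(h)|\le C\jb{y_j}^C|\rho_j|^3 .
\]
If $\chi_j=1$, this follows from \eqref{equ:taylor}.
If $\chi_j=0$, it follows from $|\rho_j|>1$ and the bound on the coefficients of $P_{n,v}$.
Combining it with \eqref{equ:cancel}, with \eqref{equ:taylor} for $\tilde h$, and with \eqref{equ:good}, we obtain
\[
\bigl|\E[A_{j+1}u_n(y_{j+1})-A_ju_{n+1}(y_j)]\bigr|\le C\epsilon^{3/2}\,\E\bigl[A_j\jb{y_j}^C\bigr]\le C\epsilon^{3/2}.
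\]
Summation over $j<k$ gives $|\E[A_kf(y_k)]-u_k(y_0)|\le C\sqrt\epsilon$.

For the other paths, fix $j<k$ and apply Lemma~\ref{lem:moment} from time $j+1$ to $z_i=(1-\chi_j)y_i$ with $r_i=1-\chi_j$.
Since $\jb{y_{j+1}}\le C\jb{y_j}|\rho_j|$ when $\chi_j=0$, this gives
\[
\E\bigl[(1-\chi_j)\jb{y_k}^p\bigr]\le C\,\E\bigl[(1-\chi_j)\jb{y_{j+1}}^p\bigr]
\le C\epsilon^{p/2}\,\E\jb{y_j}^p\le C\epsilon^{3/2}.
\]
As $1-A_k\le\sum_{j<k}(1-\chi_j)$ and $|f(x)|\le C\jb{x}^p$, we conclude that $\E[(1-A_k)|f(y_k)|]\le C\sqrt\epsilon$.
Thus $|\E f(y_k)-u_k(y_0)|\le C\sqrt\epsilon$, and Lemma~\ref{lem:strong} gives \eqref{equ:main}.
\end{proof}

\end{document}
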